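# How Many Hinges Replace N Simplices? The Sharp Worst-Case Exponent in Mean Square

Claude

*Autonomous unpublished manuscript*

**Abstract** Sums of hinges cannot represent every continuous piecewise linear function of two variables. Li, Wang and Wang removed this deficiency by adding basis functions built from three planes. We determine what the deficiency costs in parameters. For functions on a square that are bounded by 1 and affine on $N$ triangles, with $N$ large, the worst-case $L^2$ error of the best sum of $n$ hinges has exact order $\min\{1,Nn^{-3/4},N^{3/2}n^{-1}\}$. A small fixed accuracy therefore takes order $N^{4/3}$ hinges, whereas $O(N)$ three-plane terms give zero error. For $N$ simplices in any fixed dimension $d\ge2$, the sharp exponent is $2d/(d+1)$. The lower bounds allow arbitrary coefficients. In the maximum norm, no bound in terms of $N$ exists.

**Key words** Piecewise linear, hinging hyperplanes, nonlinear approximation, lower bound, Radon transform

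## 1 Introduction

A family of basis functions is judged by the number of terms it needs to reach a given precision. Breiman's hinging hyperplanes model [1], equivalent to a ReLU network with one hidden layer, approximates every continuous function on a cube. Yet it fails to represent some very simple piecewise linear (PWL) functions [2].

Li, Wang and Wang [3] enlarged the planar model by nested maxima and minima of three affine functions. They showed that the enlarged model represents all continuous PWL functions, and found in simulation that it is more precise for the same number of parameters. Wang and Sun [4] proved that every continuous PWL function on $\mathbb R^d$ is a finite sum of maxima and minima of $d+1$ affine functions. We call the basis functions of [3, 4] *enhanced terms*. In the plane, $9p$ of them suffice for a function with $p$ pieces [5].

These results do not say how many parameters are lost by using hinges alone. Known separations let the dimension grow [6], compose layers to create many breakpoints along a line [7], or let the error tend to zero under a bound on the weights [8]. Hinge approximation rates have been studied for variation, Sobolev and Besov classes [9–12], and [12] compares them with finite element rates. The usual lower bounds for unrestricted weights count sign patterns (see [11]). Such counting does not yield a power gap here, because a function on $N$ simplices has only $O(N)$ parameters and $O(N)$ breakpoints on each line.

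This paper shows that a power gap exists in every fixed dimension $d\ge2$ at small fixed mean-square accuracy, and finds its exponent. In the plane we also find the exact dependence on the accuracy.

## 2 Deficiency in the Maximum Norm

Let $Q=[-1,1]^d$ with $d\ge2$. Let $H_n$ be the set of functions
$$g(x)=a\cdot x+b+\sum_{i=1}^n c_i(\omega_i\cdot x-t_i)_+,\qquad |\omega_i|=1,$$
with all other parameters unrestricted.

The unrepresentable example in [3] is $(x_1-|x_2|)_+$. A linear change of variables turns it into the single enhanced term
$$f_L(x,y)=\max\{0,\min(x,2^Ly)\},\qquad L=1,2,\dots,$$
which lies between 0 and 1 on the square.

**Theorem 1.** If $d=2$ and $n<L/64$, then $\max_Q|f_L-g|\ge1/96$ for every $g\in H_n$.

All proofs are collected in the Appendix. Theorem 1 shows that, in the maximum norm, one enhanced term can be worth arbitrarily many hinges. The algorithms of [1, 3] use least squares, however, and there the answer is finite.

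## 3 Deficiency in Mean Square

Write $\|\cdot\|$ for the $L^2(Q)$ norm and $e_n(f)=\inf_{g\in H_n}\|f-g\|$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise.

**Definition 1.** $P_N$ is the set of continuous functions $f$ on $Q$ with $|f|\le1$ that are affine on each of at most $N$ simplices, which cover $Q$ and have disjoint interiors. The simplices may depend on $f$, may have any shape, and need not meet face to face. Put
$$R(N,n)=\min\Big\{1,\ Nn^{-\frac{d+1}{2d}},\ N^{1/2}(N/n)^{\frac d{2d-2}}\Big\}.$$

We begin with the lower bound. Given $n$ hinges, we perturb the target slightly so that it becomes exactly orthogonal to all of them. The size of their coefficients then plays no role.

Let $B$ be the unit ball. Functions on $B$, including polynomials, are extended by zero when norms are taken. Put $Z=S^{d-1}\times[-1,1]$, $\alpha=(d+3)/2$, $r=d+4$, and
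$$Ku(\omega,t)=\int_Bu(x)(\omega\cdot x-t)_+\,dx,\qquad \|F\|_*^2=\int_Z\frac{F^2}{(1-t^2)^\alpha}.$$

Let $V_m$ be the space of orthogonal polynomials of degree $m$ on $B$. It is the orthogonal sum of spaces $V_{ml}$, where $0\le l\le m$ and $l\equiv m\pmod 2$. Each $V_{ml}$ consists of one radial polynomial times the homogeneous harmonics of degree $l$ [13]. Subscripts $m$ and $ml$ denote components in these spaces. Let $J_k^a$ be the orthogonal polynomial of degree $k$ for the weight $(1-t^2)^a$, with $J_k^a(1)=1$.

The first lemma gathers classical facts; compare [14, 15].

**Lemma 1.** For smooth $f$ and polynomial $p$,
$$\sum_m m^2\|f_m\|^2\le\|\nabla f\|^2,\tag{1}$$
$$\int_B(1-|x|^2)|\nabla p|^2=\sum_{m,l}\big((m-l)(m+l+d)+2l\big)\|p_{ml}\|^2.\tag{2}$$
For $u\in V_m$ with $m\ge2$, and a constant $c_d>0$,
$$Ku(\omega,t)=c_d\,u(\omega)(1-t^2)^\alpha J^\alpha_{m-2}(t).\tag{3}$$
For $u\in L^2(B)$ orthogonal to the affine functions,
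$$\|Ku\|_*^2\asymp\sum_{m\ge2}m^{-2\alpha}\|u_m\|^2.\tag{4}$$

**Lemma 2.** Given $n$ points of $Z$ and an integer $\Lambda\ge1$, there is a polynomial $\Phi$ of degree at most $2\Lambda$ in each of $\omega$ and $t$ that vanishes at these points and satisfies, on $Z$,
$$0\le\Phi\le1,\qquad \Phi(-\omega,-t)=\Phi(\omega,t),\qquad\int_Z(1-\Phi)\lesssim n\Lambda^{-d}.$$

The construction adapts the noise-space polynomial of the MUSIC method in spectral estimation [16, 17].

**Lemma 3.** Let $f$ be smooth and supported in $B/2$. Suppose that $A,\lambda,M>0$ satisfy:

(a) $\|\nabla f\|\le\lambda A$;

(b) $|\langle f,p\rangle|\le A\lambda^{-k}\|\nabla^kp\|_{L^2(B/2)}$ for $k=0,1,r$ and all polynomials $p$;

(c) $\int_Z(Kf)^4\le A^4\lambda^{d-4\alpha}/M$.

For each $\eta>0$ there is $C=C(d,\eta)$ such that, if $\lambda\ge C$ and $M\ge Cn$, then $|\langle f,g\rangle|\le\eta A\|g\|$ for all $g\in H_n$.

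We apply Lemma 3 to stacks of thin plates with random orientations. At fixed accuracy their thickness is about the square of their width, the scaling familiar from curvelets [18].

**Theorem 2.** For each $\gamma\in(0,1)$ there are $c,N_0>0$, depending only on $d$ and $\gamma$, with the following property. For all $N\ge N_0$ and $n\ge1$, some $f\in P_N$ is a sum of at most $N$ enhanced terms and satisfies
$$\|f\|\ge cR(N,n),\qquad e_n(f)\ge(1-\gamma)\|f\|.$$

For the upper bound we split each simplex into smooth pieces.

**Definition 2.** A *tile* is a function $\varphi(z)=\chi(T(z-z_0))$, where $z_0\in Q$, the matrix $T$ satisfies $\|T^{-1}\|\lesssim1$, and $\chi$ is supported in the ball of radius $2d$ with derivatives of orders $0,\dots,2d+5$ bounded by $O(1)$. Put $\delta_\varphi=1/\|T\|$ and $S_\varphi=\delta_\varphi|\det T|$.

**Lemma 4.** Let $G\in C^2(\mathbb R)$ satisfy $|G|+|G'|+|G''|\le(1+|t|)^{-5}$. For every real $m>0$ there is a random, compactly supported, piecewise affine function $\tilde G$, possibly discontinuous, that has $O(m)$ breakpoints on average and satisfies
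$$\mathbb E\tilde G=G,\qquad\mathbb E\int(\tilde G-G)^2\lesssim m^{-3}.$$

**Lemma 5.** For a finite sum of tiles $F=\sum\varphi$ and $n\ge1$,
$$e_n(F)\lesssim n^{-3/2}\Big(\sum\delta_\varphi^{1/4}S_\varphi^{1/2}\Big)^2,\tag{5}$$
$$e_n(F)\lesssim n^{-\frac{d+3}{2d}}\sum\delta_\varphi^{-1}.\tag{6}$$

The proof of (5) refines Maurey's sampling argument. Estimate (6) rests on a theorem from [10], stated in the Appendix.

**Theorem 3.** For all $N,n\ge1$ and $f\in P_N$, with $R=R(N,n)$,
$$e_n(f)\lesssim R\,\big(\log(2/R)\big)^{2d-4}.$$

The exponent $(d+1)/(2d)$ in $R$ is Makovoz's exponent for convex combinations of step functions [9]. His theorem is the closest predecessor of this upper bound.

## 4 Comparison of the Two Models

Theorems 2 and 3 immediately give the following.

**Corollary.** Let $N$ exceed a constant depending on $d$. If $d=2$, then for all $n\ge1$,
$$\sup_{f\in P_N}e_n(f)\asymp\min\{1,\ Nn^{-3/4},\ N^{3/2}n^{-1}\}.$$
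For every $d\ge2$ and fixed $0<\varepsilon\le\varepsilon_0(d)$, the least $n$ with $\sup_{f\in P_N}e_n(f)\le\varepsilon$ has order $N^{2d/(d+1)}$, with constants depending on $d$ and $\varepsilon$.

A planar $f\in P_N$ extends to $\mathbb R^2$ with $O(N)$ pieces by composition with the nearest-point projection onto $Q$. By [5], it is a sum of $O(N)$ enhanced terms. Table 1 compares the models.

**Table 1.** Worst-case order of the number of terms for $P_N$ in the plane, $N$ large

| Required error | Hinges | Enhanced terms |
|---|---|---|
| $\varepsilon$ in $L^2$, with $N^{-1/2}\le\varepsilon\le\varepsilon_0$ | $(N/\varepsilon)^{4/3}$ | $O(N)$ |
| $\varepsilon$ in $L^2$, with $\varepsilon\le N^{-1/2}$ | $N^{3/2}/\varepsilon$ | $O(N)$ |
| below $1/96$ in the maximum norm | unbounded | $O(N)$ |

The experiments in [3] report squared error divided by the variance of the target. Take $n=\lfloor N^{4/3}\rfloor$ in Theorem 2. The resulting target is bounded by 1 and has norm bounded away from zero. Under uniform inputs, its best error ratio is zero with $N$ enhanced terms and at least $(1-\gamma)^2$ with $n$ hinges.

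## 5 Conclusion

The advantage observed in [3] can grow as a power of the model size. For bounded functions on $N$ triangles, at small fixed mean-square accuracy, hinges need order $N^{1/3}$ terms per triangle in the worst case, and this many always suffice. The corresponding factor in dimension $d$ is $N^{(d-1)/(d+1)}$.

Two questions are not settled here. For $d\ge3$, the dependence on accuracy has a logarithmic gap. Also, Theorem 3 counts simplices, while a sum of $N$ enhanced terms may have many more than $N$ pieces. For that class we prove only the lower bound. All results concern best approximation, rather than the convergence of a fitting algorithm.

## Appendix

**Proof of Theorem 1.** For $w\in\{2^{-1},\dots,2^{-L}\}$ put
$$D_wg(x)=2g(x,w)-g(x,2w)-2g(x,-w)+g(x,-2w).$$
Then $D_wf_L(x)=x_+$, and $D_w$ annihilates functions that are affine in $y$. So we need only consider hinges $(y-p(x))_+$ with $p$ affine. On such a hinge, $D_w$ gives $-p(x)$ if $|p(x)|\le w$, and zero if $|p(x)|\ge2w$.

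Choose $w$ and $x\in[-1/4,1/4]$ uniformly and independently. Let $\bar p=\max_{[-1,1]}|p|$. Call the hinge *bad* if $\bar p>w$ and $|p|<2w$ at one of the points $x$, $x\pm1/2$.

The subset of $[-1,1]$ on which $|p|<2w$ has length at most $16w/\bar p$. Indeed, either $|p'|\ge\bar p/4$, or $|p|\ge\bar p/2$ throughout. A hinge is therefore bad with probability at most $L^{-1}\sum_{w<\bar p}32w/\bar p\le64/L$. Hence some choice of $(w,x)$ has no bad hinge.

For this choice, the second difference of $D_wg$ at the three points is zero. That of $x_+$ is $1/2-|x|\ge1/4$. The coefficients of this twelve-point functional have absolute sum 24, which gives the bound. □

**Proof of Lemma 1.** The operator $\mathcal Lp=-\operatorname{div}(\nabla p-x(x\cdot\nabla p))$ is symmetric on $B$, with quadratic form $\int_B\big(|\nabla p|^2-(x\cdot\nabla p)^2\big)$. It multiplies a polynomial of degree $m$ by $m(m+d)$, up to terms of lower degree. Hence it equals $m(m+d)$ on $V_m$, which proves (1).

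The negative angular Laplacian equals $l(l+d-2)$ on $V_{ml}$ and has quadratic form $\int_B\big(|x|^2|\nabla p|^2-(x\cdot\nabla p)^2\big)$. Subtraction gives (2).

The integral of $u\in V_m$ over the slice $\omega\cdot x=t$ is
$$(1-t^2)^{\alpha-2}\int_{B\cap\omega^\perp}u\big(t\omega+\sqrt{1-t^2}\,y\big)\,dy.$$
The last integral is a polynomial in $t$ of degree at most $m$. It is orthogonal to lower degrees for the weight $(1-t^2)^{\alpha-2}$, and equals $|B^{d-1}|u(\omega)$ at $t=1$. It is therefore $|B^{d-1}|u(\omega)J_m^{\alpha-2}(t)$. Integrating twice with Rodrigues' identity
$$\big((1-t^2)^{a+1}J_{k-1}^{a+1}\big)'=-2(a+1)(1-t^2)^aJ_k^a$$
gives (3).

Finally, $\int_{S^{d-1}}u^2=\int_B\operatorname{div}(xu^2)=(2m+d)\|u\|^2$. Together with the standard Jacobi estimate $\int(J_k^\alpha)^2(1-t^2)^\alpha dt\asymp(k+1)^{-2\alpha-1}$ and orthogonality in $t$, this gives (4). □

**Proof of Lemma 2.** Write $t=\cos\theta$ and give $S^{d-1}\times S^1$ its invariant probability measure. Let $W$ be spanned by products of real spherical harmonics and trigonometric polynomials, each of degree at most $\Lambda$. Its dimension is $D\asymp\Lambda^d$. By rotation invariance, the squares of any orthonormal basis of $W$ sum to the constant $D$.

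Let $W_0\subset W$ consist of the functions vanishing at all $(\omega_i,\pm\theta_i)$ and $(-\omega_i,\pi\pm\theta_i)$. Its codimension is at most $4n$. Set $\Phi=D^{-1}\sum p_j^2$, where $(p_j)$ is an orthonormal basis of $W_0$. Then $0\le\Phi\le1$, and $1-\Phi$ has mean at most $4n/D$.

The function $\Phi$ does not depend on the basis, so it inherits the symmetries of $W_0$. It is even in $\theta$, hence a polynomial in $t$, and it has the required parity. Since $|dt|\le|d\theta|$, the integral bound follows. □

**Proof of Lemma 3.** By (b), $\|f\|\le A$ and $f$ is orthogonal to affine functions. Applying (2), rescaled, on $r$ nested balls gives $\|\nabla^rp\|_{L^2(B/2)}\lesssim s^r\|p\|$ for polynomials of degree at most $s$. Take $p=\sum_{m\le s}f_m$ in (b). This yields
$$\sum_{m\le s}\|f_m\|^2\lesssim A^2\min\{1,(s/\lambda)^{2r}\}.$$
Since $2r>4\alpha$, summation over dyadic $s$ gives
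$$\sum_{m\ge2}m^{-4\alpha}\|f_m\|^2\lesssim A^2\lambda^{-4\alpha}.\tag{A1}$$

Let $\kappa\ge2$, $0<\tau\le1/\kappa$, $\lambda\ge1/\tau$, and $\Lambda=\lceil\tau\lambda\rceil$. Split $f=f'+f''+u_0$ as follows:

- $f'$ contains the components with $m>\kappa\lambda$;
- $f''$ contains those with $m\le\kappa\lambda$ and $m-l<4\Lambda$;
- $u_0$ contains the rest.

By (1) and (4),
$$\|f'\|\le A/\kappa,\qquad\|Kf'\|_*\lesssim(\kappa\lambda)^{-\alpha}A/\kappa.\tag{A2}$$
By (2) and (b) with $k=1$, we have $\|f''\|^2=\langle f,f''\rangle\lesssim A(\kappa\tau)^{1/2}\|f''\|$. Using also (4), Cauchy–Schwarz and (A1), we obtain
$$\|f''\|\lesssim A(\kappa\tau)^{1/2},\qquad\|Kf''\|_*\lesssim A\lambda^{-\alpha}(\kappa\tau)^{1/4}.\tag{A3}$$

Fix $g\in H_n$. Its hinges with $|t_i|>1$ are affine on $B$. Apply Lemma 2 to the remaining points $(\omega_i,t_i)$. Since $Kf=0$ for $|t|\ge1/2$, Hölder's inequality and (c) give
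$$\|(1-\Phi)Kf\|_*\lesssim A\lambda^{-\alpha}\big(n/(\tau^dM)\big)^{1/4}.\tag{A4}$$

We claim that $\Phi Ku_0=Ku$ for a polynomial $u$ of degree at most $3\kappa\lambda$ that is orthogonal to affine functions. By (3), $Ku_0$ is a sum of terms
$$Y_l(\omega)(1-t^2)^\alpha J_{m-2}^\alpha(t),\qquad l\le m-4\Lambda,$$
where $Y_l$ is a spherical harmonic of degree $l$. Multiplication by $\Phi$ produces terms of the same form with indices $m'\ge2$ and $l'$. The three-term recurrence gives $|m'-m|\le2\Lambda$, and $l'\le l+2\Lambda\le m'$. The symmetry of $\Phi$ gives $l'\equiv m'\pmod2$. By (3), each such term belongs to $K(V_{m'l'})$. This proves the claim.

Since $Ku$ vanishes at the chosen points, $\langle u,g\rangle=0$. By (4),
$$\|u-u_0\|\lesssim(\kappa\lambda)^\alpha\|(1-\Phi)Ku_0\|_*.$$
Substituting $u_0=f-f'-f''$ and using (A2)–(A4), we find
$$\|f-u\|\lesssim A\Big(\kappa^{-1}+\kappa^\alpha(\kappa\tau)^{1/4}+\kappa^\alpha\big(n/(\tau^dM)\big)^{1/4}\Big).$$
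Choose $\kappa$ large, then $\tau$ small, then $C$ large. This makes $\|f-u\|\le\eta A$, and $\langle f,g\rangle=\langle f-u,g\rangle$ finishes the proof. □

**Proof of Theorem 2.** *Construction.* Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ such that $\psi=\partial_d^r\chi$ satisfies $|\psi|\le1$. For a small $c_0=c_0(d)$, take parameters with
$$0<\delta\le\ell\le c_0,\qquad\nu\ge16,\qquad\nu\delta\ell^{d-1}\le c_0.\tag{A5}$$

Consider the cells of an axis-parallel grid of side $2\sqrt d\,\ell$ that lie in $B/2$. In each cell, place a cube of side $\ell$ with one vertex at the cell's center. Rotate the cubes about these vertices uniformly and independently. Each cube stays in its cell.

Cut $\lfloor\ell/\delta\rfloor$ parallel plates of size $\ell\times\dots\times\ell\times\delta$ from each cube. Let $\psi_P$ be the affine copy of $\psi$ on the plate $P$, with the last coordinate in the thin direction. Put
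$$F=\sum_P\xi_P\psi_P,$$
where the $\xi_P$ are independent, equal to each of $\pm1$ with probability $q/2$, and zero otherwise. Choose $q\asymp\nu\delta\ell^{d-1}$ so that the expected number of selected plates is $\nu$. By (A5), $q\le1$.

*Fourth moment.* Fix $(\omega,t)$. Write $\omega=(\omega',\omega_d)$ in the frame of one cube, and put
$$\sigma=|(\ell\omega'/\delta,\omega_d)|\ge1,\qquad e=(\ell\omega'/\delta,\omega_d)/\sigma.$$
Since $\psi$ is orthogonal to affine functions, $K\psi_P=0$ unless the hyperplane $\omega\cdot x=t$ meets $P$. In that case, a change of variables and integration by parts give, for some $|t'|\le\sqrt d$,
$$K\psi_P=\delta^2\ell^{d-1}\sigma\,e_d^r\int\big((e\cdot\nabla)^r\chi\big)(z)\,(e\cdot z-t')_+\,dz.$$
Thus $|K\psi_P|\lesssim\delta^2\ell^{d-1}\sigma^{1-r}$.

The hyperplane meets $O(\sigma)$ plates of this cube. If $|\omega_d|\ge1/2$, this follows from its slope. Otherwise $\sigma\gtrsim\ell/\delta$. Hence the sum $X$ of $(K\psi_P)^2$ over the cube satisfies
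$$X\lesssim\delta^4\ell^{2d-2}\sigma^{3-2r}.$$

We have $\Pr(\sigma\le s)\lesssim(s\delta/\ell)^{d-1}$ and $2r-3>d-1$, so $\mathbb E\sigma^{3-2r}\lesssim(\delta/\ell)^{d-1}$. The hyperplane meets $O(\ell^{1-d})$ cells. Summing over the cubes gives
$$\sum\mathbb EX\lesssim\delta^{2\alpha},\qquad\sum\mathbb EX^2\lesssim\delta^{2\alpha+4}\ell^{2d-2}.$$
Independence of the signs and rotations now yields
$$\mathbb E(KF)^4\le3q^2\Big(\sum\mathbb EX\Big)^2+4q\sum\mathbb EX^2\lesssim\frac{q^2\delta^{4\alpha-d}}M,\qquad M=\min\{\delta^{-d},\nu\ell^{1-d}\}.$$

By Chebyshev's inequality, the number of selected plates lies in $[\nu/2,3\nu/2]$ with probability at least $3/4$. By Markov's inequality, we can fix such an outcome for which $\int_Z(KF)^4$ is at most twice its mean.

Then $\|F\|^2\asymp q$, and hypothesis (c) of Lemma 3 holds with $\lambda=1/\delta$ and $A$ a large constant times $\sqrt q$. Hypothesis (a) follows because the plates are disjoint. For (b), integrate by parts $k$ times in the thin direction of each plate and apply Cauchy–Schwarz.

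*A PWL target.* Let $\eta>0$ be small. Interpolate $\psi$ on a fine triangulation of the unit cube. This gives a PWL function $\tilde\psi$ that vanishes on the boundary, is bounded by 1, and has relative $L^2$ error at most $\eta$. Replace $\psi$ by $\tilde\psi$ in $F$ and call the result $f$. Then $|f|\le1$ and $\|f-F\|\le\eta\|F\|$.

Whenever Lemma 3 applies, $|\langle f,g\rangle|\lesssim\eta\|f\|\|g\|$ for all $g\in H_n$. For suitable $\eta=\eta(d,\gamma)$, this implies $e_n(f)\ge(1-\gamma)\|f\|$.

The complement in $Q$ of the $O(\nu)$ occupied cells splits into $O(\nu)$ boxes. To see this, separate occupied layers from maximal empty slabs, one coordinate at a time. Each occupied cell is cut into $O(1)$ convex pieces by the facet hyperplanes of its cube. The cube consists of its selected plates and the remaining slabs. All these pieces have boundedly many facets, so $f\in P_N$ if $N\ge C_1\nu$, where $C_1=C_1(d,\gamma)$.

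By [4], the zero extension of $\tilde\psi$ is a finite sum of enhanced terms. After enlarging $C_1$, the function $f$ is a sum of at most $C_1\nu$ such terms.

*Parameters.* Set
$$\nu=N/C_1,\quad n'=C_2\max\{n,\nu^{2d/(d+1)}\},\quad\ell=(\nu/n')^{1/(d-1)},\quad\delta=\min\{\ell,(n')^{-1/d}\}.$$
Then $M=n'$. For large $C_2=C_2(d,\gamma)$ and $N\ge16C_1$, both (A5) and the size conditions of Lemma 3 hold. Moreover, $\|f\|^2\asymp\nu^2\delta/n'$.

If $n\le\nu^{2d/(d+1)}$, this is bounded below by a positive constant. Otherwise its square root is comparable to the smaller of the last two entries of $R(N,n)$. These constants depend only on $d$ and $\gamma$. □

**Proof of Lemma 4.** For $m\ge1$, let $I$ be the linear interpolant of $G$ on $\lceil m\rceil$ equal subintervals of $[-m^{1/3},m^{1/3}]$, with $I=0$ outside. The mesh size is $O(m^{-2/3})$. Hence $\rho=G-I$ has $\int|\rho|\lesssim m^{-4/3}$ and total variation $\operatorname{TV}(\rho)\lesssim m^{-2/3}$. Put $\tau=m^{-5/3}$. For $m<1$, put instead $I=0$, $\rho=G$ and $\tau=1/m$.

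With $U$ uniform on $(0,1)$, define
$$\tilde G=I+\tau\lfloor\rho/\tau+U\rfloor.$$
This function has compact support and mean $G$. Its variance at each point is at most $\tau|\rho|$. Counting level crossings shows that the second term has at most $\operatorname{TV}(\rho)/\tau\lesssim m$ jumps on average. In both cases $\tau\int|\rho|\lesssim m^{-3}$. □

In the remaining proofs, $\beta\ge0$ is a fixed smooth function supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\beta(2^js)=1$ for $s>0$.

**Proof of Lemma 5.** Consider one tile, and let $s_1\le\dots\le s_d=1/\delta$ be the singular values of $T$. After rotating $\chi$, use coordinates $(x,y)=T(z-z_0)\in\mathbb R^{d-1}\times\mathbb R$ along the singular directions. For a large constant $C$, both the image of $Q$ and the support of $\chi$ lie in the interior of $\Omega\times\mathbb R$, where
$$\Omega=\prod_{i<d}[-Cs_i,Cs_i],\qquad|\Omega|\asymp S.$$

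Let $\Gamma=\prod_{i<d}(4Cs_i)^{-1}\mathbb Z$, a lattice of covolume $\mu\asymp1/S$. For $j\in\mathbb Z$ and $k\in\Gamma$, define a real function $G_{jk}$ by
$$\widehat G_{jk}(s)=\beta(|s|)\,|s|^{d-1}\,\widehat\chi(sk,2^js),$$
where Fourier transforms use the kernel $e^{-2\pi i x\cdot\xi}$. On $\Omega\times\mathbb R$ we have
$$\chi(x,y)=\sum_{j,k}\mu2^jG_{jk}(2^jy+k\cdot x).\tag{A6}$$
To verify this, take the Fourier transform in $y$ at frequency $2^js$ and apply Poisson summation in $k$. The periods $4Cs_i/|s|$ are at least the side lengths of $\Omega$, so only the untranslated term survives. Summation over $j$ then removes $\beta$.

Put $D=1+2^j+|k|$. Five integrations by parts in $s$ give
$$|G_{jk}|+|G_{jk}'|+|G_{jk}''|\lesssim D^{-2d}(1+|t|)^{-5}.$$
Also, $\sum_kD^{-p}\lesssim S(1+2^j)^{d-1-p}$ for $p=d$ and $p=2d-1$. In particular, (A6) converges absolutely and uniformly.

To prove (5), apply Lemma 4 independently to every term of (A6), for every tile. The Jacobian is $\delta/S$. A term with budget $m$ therefore contributes variance $O(w^4m^{-3})$ in $L^2(Q)$, where
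$$w=\delta^{1/4}S^{-1/2}2^{j/4}D^{-d},\qquad\sum_{j,k}w\lesssim\delta^{1/4}S^{1/2}.$$
Let $W$ be the sum of all the $w$ over all tiles, and give each term the budget $m=cnw/W$. The errors are independent and centered, so the expected squared error is $O(W^4n^{-3})$. For small $c$, the expected total number of breakpoints is at most $n/9$.

By Markov's inequality, some outcome has at most $n/3$ breakpoints and squared error $O(W^4n^{-3})$. Each breakpoint needs one hinge for its change of slope, and two to approximate its jump arbitrarily well in $L^2(Q)$. This proves (5).

For (6) we use the following theorem [10]. If $F$ lies in the $L^2(Q)$ closure of the finite sums $\sum c_i(\omega_i\cdot z-t_i)_+$ with $|\omega_i|=1$, $|t_i|\le2\sqrt d$ and $\sum|c_i|\le V$, then $e_n(F)\lesssim Vn^{-(d+3)/(2d)}$.

Insert $G(t)=\int G''(s)(t-s)_+\,ds$ into (A6). The argument $2^jy+k\cdot x$ has gradient at most $D/\delta$ in $z$, and normalized hinges with $|t|>2\sqrt d$ are affine on $Q$. Modulo an affine function, each tile therefore satisfies the hypothesis with
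$$V\lesssim\delta^{-1}\sum_{j,k}\mu2^jD^{1-2d}\lesssim\delta^{-1}\sum_j2^j(1+2^j)^{-d}\lesssim\delta^{-1}.$$
Adding these bounds proves (6). □

**Proof of Theorem 3.** We may assume $R<1$, so that $n\ge2$. Put $L=\lceil2\log_2(2/R)\rceil$ and $P=NL^{d-2}$.

*Decomposition.* On a simplex $\Delta$ with vertices $v_i$ and barycentric coordinates $b_i$, split $f$ into the functions
$$f\prod_{i=0}^d\beta(2^{k_i}b_i),\qquad k_i\ge0.$$
Every partial sum of these functions, over all simplices, is bounded by 1. Those with some $k_i>L$ are supported on total volume $O(2^{-L})$. We discard them at an error $O(R)$.

Each remaining nonzero function has some $k_i=O(1)$, because $\max b_i\ge1/(d+1)$. Relabel so that this index is 0. In the coordinates $2^{k_i}b_i$, $1\le i\le d$, the function is a tile. Indeed, $f=\sum f(v_i)b_i$ and $\beta(2^{k_0}b_0)$ have bounded derivatives in these coordinates, and $T^{-1}$ has columns $2^{-k_i}(v_i-v_0)$. Furthermore,
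$$\|T\|\asymp\max_{i\ge1}2^{k_i}|\nabla b_i|,\qquad|\det T|\asymp2^{k_1+\dots+k_d}/|\Delta|.$$

Put a tile in class $(p,q)\in\mathbb Z^2$ if $2^p\le1/\delta<2^{p+1}$ and $2^q\le S<2^{q+1}$. The two displayed relations determine two of $k_1,\dots,k_d$ from the others, up to $O(1)$ choices. Thus each class contains $O(P)$ tiles. Each of them has support of volume $O(2^{-p-q})$. Since $S\le\delta^{1-d}$, a nonempty class satisfies
$$q\le(d-1)(p+1).\tag{A7}$$

*Allocation.* For a real number $J$, put
$$a=p-J,\qquad b=q-\log_2(n/P),\qquad\varepsilon_J=Pn^{-1/2}2^{-J/2},$$
$$\lambda_1=(2b-a)/4,\qquad\lambda_2=-a-b,\qquad\lambda_3=a.$$
A collection of classes can be treated in one of three ways, where the sums run over that collection:

1. Apply (5) with $\lfloor n/2\rfloor$ hinges. The error is $\lesssim\varepsilon_J(\sum2^{\lambda_1})^2$.
2. Discard it. By the bound on partial sums, the error is $\lesssim\varepsilon_J(\sum2^{\lambda_2})^{1/2}$.
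3. If $2^J=n^{1/d}$, apply (6) with $\lfloor n/2\rfloor$ hinges. The error is $\lesssim\varepsilon_J\sum2^{\lambda_3}$.

First take $2^J=n^{1/d}$. The three linear forms vanish together only at the origin, and $4\lambda_1+2\lambda_2+3\lambda_3=0$. Hence $\min_i\lambda_i\le-c(|a|+|b|)$. Assign each class to the treatment with the smallest form. The pairs $(a,b)$ lie in a translate of $\mathbb Z^2$, so all three sums are $O(1)$. This gives
$$e_n(f)\lesssim R+Pn^{-(d+1)/(2d)}.\tag{A8}$$

Next take $2^J=(n/P)^{1/(d-1)}$ and put $\lambda_4=(d-1)a-b$. By (A7), $\lambda_4\ge-(d-1)$ on nonempty classes. Since
$$4d\lambda_1+(2d-3)\lambda_2+3\lambda_4=0,$$
we have $\min(\lambda_1,\lambda_2,\lambda_4)\le-c(|a|+|b|)$. Outside a bounded set of pairs $(a,b)$, this minimum must be attained by $\lambda_1$ or $\lambda_2$. Using only the first two treatments therefore gives
$$e_n(f)\lesssim R+P^{1/2}(P/n)^{d/(2d-2)}.\tag{A9}$$

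In both (A8) and (A9), the exponent of $P=NL^{d-2}$ is at most 2. The smaller bound is thus $O(RL^{2d-4})$. □
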